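\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[plain]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\maxRegret}{maxRegret}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\dist}{dist}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\OMV}{\mathrm{OMV}_{\mathrm{AC}}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the $3\delta/4$ Average Cost Bound\\
for Locating a Facility under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility is to be placed in $[0,B]$ for agents who know their preferred
locations only up to intervals of length at most $\delta$, a bound known to
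the designer. The main theorem of Menon and Larson states that their
$\frac{\delta}{2}$-equispaced-median mechanism implements, in minimax dominant
strategies, an outcome whose maximum regret for the average cost is within
$\frac{3\delta}{4}$ of the optimum. We give a short proof, for the same
mechanism, any number of agents, and every $\delta\in[0,B]$. A reflection shows
that reporting the midpoint of one's interval is minimax dominant.
Monotonicity of the median then bounds the maximum regret itself by
$\frac{3\delta}{4}$, so the optimum never has to be examined. We also recover
the fact that reporting the whole interval is minimax dominant. Under those
reports, the bound holds for every number of agents exactly when the
mechanism's last grid point is within $\frac{\delta}{4}$ of $B$, a condition
that the original argument uses tacitly.
\end{abstract}

\section{Introduction}

Choosing a site for a public facility on a line is one of the basic problems of
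mechanism design without money. Each of $n$ agents has a preferred point in
$[0,B]$ and incurs a cost equal to its distance from the facility. When the
agents know these points and the objective is the average cost, the answer is
to take the median: it is optimal, and nobody gains by lying to it.

Menon and Larson \cite{ML19} asked how much of this survives when each agent
knows only an interval, of length at most $\delta$, that contains her preferred
point. A commuter, say, may know along which stretch of road she wants a bus
stop without being able to name the spot. In their model, the agents and the
designer both judge an outcome by its worst-case regret over the locations that
remain possible. Their mechanism, which is given $\delta$, rounds each report
to a grid of spacing $\frac{\delta}{2}$ and returns the median. Their main
theorem \cite[Theorem~6]{ML19} says that it is anonymous and that, in minimax
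dominant strategies, it comes within an additive $\frac{3\delta}{4}$ of the
smallest possible maximum regret for the average cost.

We prove this theorem from two elementary facts. First, moving each of $n$
points by at most $\epsilon$ moves their median by at most $\epsilon$. Second,
an agent can do no better than to be represented by a grid point nearest to her
midpoint, and that grid point is within $\frac{3\delta}{4}$ of every location
she might have. The complete proof consists of Lemma~\ref{lem:median},
Lemma~\ref{lem:midpoint}, and the few lines under Theorem~\ref{thm:main}.
Table~\ref{tab:results} lists what we show.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Each agent reports & Minimax dominant & Maximum regret at most $3\delta/4$\\
\hline
her midpoint & always [Lem.~\ref{lem:midpoint}]
 & always [Thm.~\ref{thm:main}]\\
her whole interval & always [Prop.~\ref{prop:truth}]
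 & for all $n$ iff $B-g\le\delta/4$
 [Prop.~\ref{prop:truth}, Claim~\ref{clm:boundary}]\\
\hline
\end{tabular}
\caption{The $\frac{\delta}{2}$-equispaced-median mechanism under the average
cost objective, for $0\le\delta\le B$. Here $g$ is the last grid point.}
\label{tab:results}
\end{table}

\subsection{Some Q \& A}

\textbf{What has become simpler?} The original incentive proof reduces an
agent's regret to the endpoints of her interval and then follows the branches
of the rounding rule through nested cases. One reflection replaces this. The
original approximation proof derives a formula for the designer's maximum
regret, locates its minimizer, and compares the output with that minimizer
through a counting argument and further cases. We need none of these steps.
Altogether the original proof draws on three lemmas and six appendix claims,
none of which is assumed here.

\medskip\noindent
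\textbf{May the agents report midpoints?} Yes. A single point is a legal
report, and implementation, as defined in \cite[Definition~4]{ML19}, asks for
the guarantee under some profile of minimax dominant strategies. Midpoints also
close a small gap. The original proof has the agents report their whole
intervals, and it takes every endpoint to be within $\frac{\delta}{4}$ of the
grid. This can fail near $B$, and then the bound can fail for those reports
(Claim~\ref{clm:boundary}). With midpoints, the theorem holds as stated for all
$B$ and all $\delta\in[0,B]$. Reports of whole intervals are treated in
Section~\ref{sec:truth}.

\subsection{Related work}

\textbf{Mechanisms and optimization with incomplete information.} The closest
work is \cite{ML19}, which contains the only earlier proof of the theorem that
we know of. The model, the mechanism, and the constant are due to Menon and
Larson. So is the plan of showing that an agent's representative is her best
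grid point and that the output is near the medians of the left and right
endpoints. Their model builds on that of Chiesa, Micali, and Zhu \cite{CMZ12}
for auctions. Replacing intervals by their midpoints is a familiar device in
minimax regret optimization, where Kasperski and Zieli\'nski \cite{KZ06} used
it to obtain a $2$-approximation for combinatorial problems with interval
costs. Here it gives an exact best response.

\medskip\noindent
\textbf{Facility location.} The incentive properties of median rules are
classical; see Moulin \cite{Mou80} and Border and Jordan \cite{BJ83}. In
particular, the description \eqref{eq:project} of one agent's influence on the
median is standard (for a recent use, see Jia \cite{Jia26}). Medians confined
to a set of feasible sites have been studied, for exactly known locations, by
Feldman, Fiat, and Golomb \cite{FFG16} and by Walsh \cite{Wal20}. Additive
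guarantees for exactly known locations were studied by Golomb and Tzamos
\cite{GT17}.

\section{Preliminaries}

We use the model of \cite{ML19}. Fix $n\ge1$, $B>0$, and $\delta\in[0,B]$. In a
\emph{$\delta$-uncertain-facility-location-game}, agent $i$ knows only that her
preferred location $t_i$ lies in a closed interval $K_i\subseteq[0,B]$ of
length at most $\delta$, called her \emph{candidate locations}. A facility at
$p$ costs her $|t_i-p|$. We write $\dist(t,S)=\min_{s\in S}|t-s|$.

\subsection{Mechanisms, solution concepts, and implementation}

A deterministic direct mechanism asks each agent for a closed subinterval of
$[0,B]$ of length at most $\delta$, possibly a single point, and returns a
point of $[0,B]$. It is \emph{anonymous} if permuting the reports does not
change the output.

Fix the reports of all agents but $i$, and let $G$ be the set of outcomes that
$i$ can bring about. If her location is $t$, her regret for an outcome $q\in G$
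is
\[
 r(t,q)=|t-q|-\dist(t,G).
\]
(The benchmark in \cite{ML19} also allows her to randomize. This changes
nothing, since no lottery over $G$ has expected cost below $\dist(t,G)$.)

\begin{definition}[minimax dominance]
A report is minimax dominant for an agent with candidate locations $K$ if,
whatever the others report, its outcome minimizes $\max_{t\in K}r(t,q)$ over
$q\in G$. A strategy is minimax dominant if it selects such a report for every
$K$.
\end{definition}

On the designer's side, let $\I=K_1\times\cdots\times K_n$. The average cost of
$p$ at $I=(t_1,\dots,t_n)\in\I$ is $\AC(I,p)=\frac1n\sum_i|t_i-p|$. The maximum
regret of $p$ and the optimal minimax value are
\begin{align*}
 \maxRegret(p,\I)&=\max_{I\in\I}\Bigl(\AC(I,p)-\min_{q\in[0,B]}\AC(I,q)\Bigr),\\
 \OMV(\I)&=\min_{p\in[0,B]}\maxRegret(p,\I).
\end{align*}
Both are nonnegative.

\begin{definition}[implementation]
A mechanism implements $\alpha$-$\OMV$ in minimax dominant strategies if there
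is a profile of minimax dominant strategies whose outcome $p$ satisfies
$\maxRegret(p,\I)-\OMV(\I)\le\alpha$ for all $K_1,\dots,K_n$.
\end{definition}

\section{Implementing the average cost objective}

Throughout, the median of $n$ numbers is the $(k+1)$-th smallest, where
$k=\lfloor n/2\rfloor$. (For even $n$, the other middle element would serve
equally well.) Recall that $\med(I)$ minimizes $\AC(I,\cdot)$: for each $j$ it
lies between the $j$-th smallest and the $j$-th largest location, and so
minimizes the sum of the distances to that pair.

\subsection{A property of the median}

We start by reducing the designer's guarantee to a statement about one agent at
a time.

\begin{lemma}\label{lem:median}
Let $\ell_1,\dots,\ell_n\in[0,B]$ have median $p$. If, for each $i$, every
point of $K_i$ is within $\epsilon$ of $\ell_i$, then
$\maxRegret(p,\I)\le\epsilon$.
\end{lemma}

\begin{proof}
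Let $I=(t_1,\dots,t_n)\in\I$, so that $t_i-\epsilon\le\ell_i\le t_i+\epsilon$
for all $i$. The median is nondecreasing in each argument and commutes with
translations, so $|p-\med(I)|\le\epsilon$. By the triangle inequality,
$\AC(I,p)\le\AC(I,\med(I))+\epsilon$.
\end{proof}

\subsection{Implementation in minimax dominant strategies}

Put $h=\frac{\delta}{2}$. The \emph{grid} is $A=\{0,h,2h,\dots\}\cap[0,B]$, and
$g=\max A$ is its last point. When $\delta=0$ we take $A=[0,B]$, which gives the
classical median mechanism. In either case $B\le g+h$.

Algorithm~\ref{alg:mech} restates the mechanism of Menon and
Larson.\footnote{We read the test in line~8 of their algorithm as asking
whether both $x$ and $y$ lie in $[a,b]$, as they do in the proof of their
Lemma~5. Claim~\ref{clm:exhaustive} confirms that the four rules cover every
report.} For the main theorem, only two features of the rounding map $\rho$
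matter: its values lie in $A$, and it sends a single point to a nearest grid
point, by rule (R1).

\begin{algorithm}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}\small
\textbf{Input:} $\delta$, and one report from each agent.

\smallskip
For each report $[a,b]$, let $x$ and $y$ be the points of $A$ nearest to $a$
and $b$, respectively. A tie goes to the point in $[a,b]$ if there is one, and
otherwise to the left. Round the report to the grid point $\rho([a,b])$ given
by the following rules.

\smallskip
\begin{tabular}{ll}
(R1) & If $y=x$, take $x$.\\
(R2) & If $y=x+h$ and $\{x,y\}\not\subseteq[a,b]$, take the one nearer to
       $\frac{a+b}{2}$ ($x$ in a tie).\\
(R3) & If $y=x+h$ and $\{x,y\}\subseteq[a,b]$, take $x$.\\
(R4) & If $y=x+2h$, take $x+h$.
\end{tabular}

\smallskip
\textbf{Output:} the median of the $n$ rounded reports.
\end{minipage}}
\caption{The $\frac{\delta}{2}$-equispaced-median mechanism of \cite{ML19}.}
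\label{alg:mech}
\end{algorithm}

Consider one agent. Let $z_1\le\dots\le z_{n-1}$ be the rounded reports of the
others, and set $z_0=0$ and $z_n=g$. If her own report is rounded to $\ell$,
the output is
\begin{equation}\label{eq:project}
 \pi(\ell)=\min\{\max\{\ell,z_k\},\,z_{k+1}\},
\end{equation}
the projection of $\ell$ onto $[z_k,z_{k+1}]$. Since she may report any grid
point, the outcomes open to her form a run of consecutive grid points,
$G=A\cap[z_k,z_{k+1}]$. With this in hand we can prove the key lemma.

\begin{lemma}\label{lem:midpoint}
Let an agent have candidate locations $K$ with midpoint $m$, and let $\ell$ be
a point of $A$ nearest to $m$. Then
\begin{enumerate}
\item[(a)] every point of $K$ is within $\frac{3\delta}{4}$ of $\ell$;
\item[(b)] every report that is rounded to $\ell$ is minimax dominant for her.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $K\subseteq[m-h,m+h]$, which suffices if $|m-\ell|\le\frac h2$.
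Otherwise $m$ lies beyond the last grid point, so $\ell=g<m$ and
$K\subseteq[m-h,B]\subseteq[\ell-h,\ell+h]$.

(b) Fix the other reports and let $p=\pi(\ell)$. For every $q\in G$, the point
$p$ lies between $\ell$ and $q$, so
$|m-p|\le\max\{|m-\ell|,|m-q|\}=|m-q|$. Thus $p$ is a point of $G$ nearest to
$m$. If $\delta=0$, then $K=\{m\}$ and we are done.

Let $\delta>0$ and let $q\in G$ be another outcome. Assume $q>p$; the argument
for $q<p$ is the mirror image. It is enough to find, for each $t\in K$, some
$t'\in K$ with $r(t,p)\le r(t',q)$. The next grid point $p'=p+h$ is at most $q$
and so belongs to $G$. Let $c=\frac{p+p'}{2}$. Since $p$ is nearest to $m$, we
have $m\le c$.

If $t\le c$, then $|t-p|\le|t-q|$, and $t'=t$ works.

If $t>c$, take the reflection $t'=2c-t$. It belongs to $K$, because it lies
between the points $2m-t$ and $t$ of $K$. Also $c<t\le m+h\le c+h$, so
$|t-p'|\le\frac h2$, and $p'$ is a point of $G$ nearest to $t$. The reflection
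exchanges $p$ and $p'$, and $t'<p'\le q$. Hence
\[
 r(t,p)=|t-p|-|t-p'|=|t'-p'|-|t'-p|\le|t'-q|-\dist(t',G)=r(t',q).\qedhere
\]
\end{proof}

The two lemmas now give \cite[Theorem~6]{ML19}, in a form that does not need to
subtract the optimal minimax value.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $B>0$, and $\delta\in[0,B]$, the
$\frac{\delta}{2}$-equispaced-median mechanism is anonymous and implements
$\frac{3\delta}{4}$-$\OMV$ in minimax dominant strategies. More precisely,
reporting the midpoint of one's candidate locations is minimax dominant, and
when all agents do so the output $p$ satisfies
$\maxRegret(p,\I)\le\frac{3\delta}{4}$.
\end{theorem}

\begin{proof}
All reports are rounded by the same map and the median is symmetric, so the
mechanism is anonymous. The midpoint of $K_i$, reported as a single point, is
rounded to a nearest grid point $\ell_i$. This report is minimax dominant by
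Lemma~\ref{lem:midpoint}(b). By Lemma~\ref{lem:midpoint}(a),
Lemma~\ref{lem:median} applies with $\epsilon=\frac{3\delta}{4}$, and so
\[
 \maxRegret(p,\I)-\OMV(\I)\le\maxRegret(p,\I)\le\tfrac{3\delta}{4}.\qedhere
\]
\end{proof}

\subsection{Reporting the whole interval}\label{sec:truth}

The proof of the theorem is complete. Menon and Larson also show that reporting
$K_i$ itself is minimax dominant \cite[Lemma~5]{ML19}. We recover this by
observing that, apart from rule (R3), their map $\rho$ just rounds the
midpoint.

\begin{proposition}\label{prop:truth}
For every $\delta\in[0,B]$, reporting one's candidate locations is minimax
dominant in the $\frac{\delta}{2}$-equispaced-median mechanism. If in addition
$B-g\le\frac{\delta}{4}$, the output $p$ under these reports satisfies
$\maxRegret(p,\I)\le\frac{3\delta}{4}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} covers $\delta=0$, so let $\delta>0$. Let $K=[a,b]$ have
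midpoint $m$, and let $x,y$ be as in Algorithm~\ref{alg:mech}. Since $x$ and
$y$ are nearest to the endpoints of $K$, every $t\in K$ has a nearest grid
point in $[x,y]$.

\medskip\noindent
\textbf{Case 1: rule (R1), (R2), or (R4) applies.} Then $\ell=\rho(K)$ is a
grid point nearest to $m$. For (R1) and (R2) this is immediate. For (R4), we
have $a\le x+\frac h2$ and $b\ge y-\frac h2$, so
\[
 \ell-\tfrac h2\le b-h\le m\le a+h\le\ell+\tfrac h2.
\]
Both parts of Lemma~\ref{lem:midpoint} therefore apply.

\medskip\noindent
\textbf{Case 2: rule (R3) applies.} Now $\rho(K)=x\in K$ and $y=x+h$, so
\begin{equation}\label{eq:R3}
 |t-x|\le h+\dist(t,A)\qquad\text{for all }t\in K.
\end{equation}
Fix the other reports. If $G$ does not contain both $x$ and $y$, then
$\pi(x)=\pi(y)$. As one of $x,y$ is nearest to $m$, this outcome minimizes the
agent's maximum regret by Lemma~\ref{lem:midpoint}(b). If $G$ contains both,
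the outcome is $x$. Its regret is at most $h$ throughout $K$ by \eqref{eq:R3},
while any other $q\in G$ has $r(x,q)=|x-q|\ge h$. So the report is minimax
dominant. Moreover, if $B-g\le\frac h2$, then $\dist(t,A)\le\frac h2$ on
$[0,B]$, and \eqref{eq:R3} puts all of $K$ within $\frac{3\delta}{4}$ of
$\rho(K)$.

\medskip
Combining the two cases with Lemma~\ref{lem:median} gives the regret bound.
\end{proof}

\section{Conclusions}

The $\frac{3\delta}{4}$ bound for the average cost is the sum of two errors: an
agent's uncertainty of $\frac{\delta}{2}$ around her midpoint, and a rounding
error of $\frac{\delta}{4}$. The incentive argument relates the grid spacing to
$\delta$ only once, in the inequality $t\le m+h$. This ensures that, wherever
the agent turns out to be, she has a best attainable outcome within one grid
step of the one she gets.

We have not improved the constant. For $0<\delta\le\frac B6$, Menon and Larson
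give a worst-case lower bound of $\frac{\delta}{2}$ for deterministic,
anonymous, minimax dominant mechanisms whose range is finite and has at least
six points \cite[Theorem~8]{ML19}. Our argument does not close that gap.

\appendix
\section{Additional claims}

The first claim, which also appears in \cite{ML19}, checks that the mechanism
is well defined. The second shows that the condition on $B-g$ in
Proposition~\ref{prop:truth} cannot be dropped, even after subtracting $\OMV$.

\begin{claim}\label{clm:exhaustive}
In Algorithm~\ref{alg:mech}, every report has $y-x\in\{0,h,2h\}$.
\end{claim}

\begin{proof}
If $a=b$, then $x=y$. If $a<b$, then $h>0$ and $x\le y$. Suppose $y\ge x+3h$.
The inequalities $a\le x+\frac h2$, $b\ge y-\frac h2$, and $b-a\le2h$ must then
all be equalities. So $x+h\in[a,b]$ is as near to $a$ as $x\notin[a,b]$ is,
and the tie would have gone to $x+h$, a contradiction.
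\end{proof}

\begin{claim}\label{clm:boundary}
Let $\delta\in(0,B]$ and $B-g>\frac{\delta}{4}$. For every sufficiently large
odd $n$, there are candidate locations for which the output $p$, when all
agents report their whole intervals, satisfies
$\maxRegret(p,\I)-\OMV(\I)>\frac{3\delta}{4}$.
\end{claim}

\begin{proof}
The interval $K=[g-h,B]$ has length $w\in(\frac{3\delta}{4},\delta)$, and rule
(R3) rounds it to $g-h$. Let $n=2k+1$, and give $k+1$ agents the interval $K$
and the other $k$ the single point $B$. The output is $p=g-h$. Since all agents
might be at $B$, we have $\maxRegret(p,\I)\ge w$.

On the other hand, any $I\in\I$ has its median $\mu$ in $K$, with the first
$k+1$ agents at or to the left of $\mu$ and the other $k$ at $B$. Hence
$\AC(I,B)-\AC(I,\mu)=\frac{B-\mu}{n}\le\frac wn$, and so
$\OMV(\I)\le\frac wn$. The difference in the claim is thus at least
$w(1-\frac1n)$, which exceeds $\frac{3\delta}{4}$ for large $n$. For example,
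$\delta=20$, $B=29$, and $n=5$ give $w=19$ and $w(1-\frac1n)=15.2>15$.
\end{proof}

\end{document}
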